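# Inverting Graph2Seq: A Short Proof by Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph2Seq encodes a directed graph by the trajectory of a noisy graph convolution. Its main theorem says that the graph can be recovered from this trajectory, with error probability tending to zero and in time polynomial in the trajectory's length. The original argument goes through directed information graphs and nonparametric density estimation. We give a two-step proof using least squares, martingale convergence and the conditional Borel–Cantelli lemma. The decoder takes time linear in the length, and almost surely makes only finitely many mistakes. No stability or mixing is assumed. Our one hypothesis is a non-degeneracy condition on the rectifiers, and we show that the theorem is false whenever this condition fails. The proof therefore covers every choice of parameters for which the theorem is true. Genericity, which the original argument assumes, is not sufficient: the theorem fails on an open set of weights.

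## 1 Introduction

A neural network that works on graphs must first turn its input into vectors, and it matters how much is lost in this step. Venkatakrishnan, Alizadeh and Viswanath (2018) introduced Graph2Seq, which assigns to each vertex the time-series obtained by iterating a graph convolution with added Gaussian noise. Their Theorem 1, which we call the *invertibility theorem*, asserts that nothing is lost. From $t$ steps of the series, a procedure running in time polynomial in $t$ recovers any directed graph with probability tending to one.

Their proof has three stages. It verifies that the process is positive and strictly causal, and that the input graph is its minimal generative model. It then invokes Theorem 3.6 of Quinn et al. (2015) to identify this model with the directed information graph. Finally, it asserts without proof that kernel density estimates of directed information are consistent. The first two stages concern the law of the process. Only the third concerns what can be learned from one trajectory, and that trajectory may grow exponentially.

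This paper starts from the question: *can the graph be read off directly from the evolution rule?* Each guess for the in-neighborhood of a vertex predicts that vertex's next state, and we keep the guess with the least squared error. Noise makes the predictions of two different guesses differ by at least 1 infinitely often. A wrong guess of this kind eventually loses to the right one. These two observations are the whole proof.

Some hypothesis on the weights is unavoidable, since a zero weight matrix erases the graph. The original proof takes the weights to be generic. We use a condition that we call *liveness*. Our results are as follows.

1. Least squares recovers every live graph (Theorem 1). The complete proof is Appendix B.1, and it uses none of our other results.
2. If some graph is not live, no procedure recovers all graphs (Theorem 2). Thus Theorem 1 proves the invertibility theorem in every case in which it holds.
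3. Liveness follows from simple conditions, some of which allow explosive dynamics (Proposition 1). It fails on an open set of weights (Proposition 2), so the invertibility theorem is false under genericity alone.
4. For every nonzero weight matrix, the same decoder recovers every graph if the encoder may restart, or may scale its random initial state with the sequence length (Proposition 3).

## 2 Related Work

**Least squares without stationarity.** Wu (1981) showed that least squares over a finite parameter set is strongly consistent when the summed squared differences between regression functions diverge. He also showed that divergence is necessary for any consistent estimator to exist. Skouras (2000) and Jacob (2010) treat regression functions that depend on the past. The second step of our proof is this classical principle, which we derive from the standard Gaussian exponential martingale. Our contribution is to establish the divergence for Graph2Seq and to determine when it fails.

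**Learning dynamics from one trajectory.** Simchowitz et al. (2018) use anti-concentration of fresh noise in place of mixing. Chatzikiriakos and Iannelli (2024) apply that idea to finite families of linear systems, with no stability assumption. Our first step is a version of the same idea that allows the rectifier to be inactive most of the time.

The closest result is that of Foster et al. (2020), who recover $\Theta$ in the system $x(t+1)=\mathrm{relu}(\Theta x(t))+n(t+1)$ under a Lyapunov stability condition. This covers Graph2Seq with zero bias and sufficiently stable dynamics. Jain et al. (2021) obtain an exponential sample lower bound from a rectifier that is rarely active. In our negative results, a rectifier switches off forever. We know of no earlier correction of the invertibility theorem.

## 3 Graphs from Their Trajectories

### 3.1 The Least-Squares Decoder

Let $G(V,E)$ be a finite directed graph, and let $\Gamma(v)$ be the set of in-neighbors of $v$. Each vertex has a state $x_v(t)\in\mathbb R^d$. Given $W\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, define for $S\subseteq V$

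$$x_S(t)=\sum_{u\in S}x_u(t),\qquad m_S(t)=\mathrm{relu}\big(Wx_S(t)+b\big),$$

where relu takes the positive part of each coordinate. The Graph2Seq representation of $G$ is the trajectory of

$$x_v(t+1)=m_{\Gamma(v)}(t)+n_v(t+1).\tag{1}$$

The noise vectors are independent $N(0,\sigma^2I)$ with $\sigma>0$. The initial state $x(0)$ is independent of the noise, and its law may depend on $V$ but not on $E$. We call $W$, $b$, $\sigma$ and the initialization together the *encoder*. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The invertibility theorem concerns a fixed encoder. It asks for a procedure, polynomial in $t$, that maps $x(0),\dots,x(t)$ to a graph $\hat G_t$ with $\mathbb P[\hat G_t\ne G]\to0$ for every $G$. The procedure must not depend on $G$, or the statement would be empty.

**The decoder.** For each vertex $v$, choose a set $S\subseteq V$ minimizing

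$$L_{v,t}(S)=\sum_{r=0}^{t-1}\big|x_v(r+1)-m_S(r)\big|^2,\tag{2}$$

with ties broken arbitrarily. Let $\hat G_t$ be the graph with these in-neighborhoods. This takes $t\,2^{|V|}\,\mathrm{poly}(|V|,d)$ arithmetic operations, which is linear in $t$. The decoder uses the encoder's $W$ and $b$. It needs neither $\sigma$ nor vertex labels, since the time-series may be listed in any order.

**Live graphs are recovered.** Call $G$ *live* if, for every nonempty $S\subseteq V$, the sequence $(m_S(t))_{t\ge1}$ is almost surely unbounded. Equivalently, almost surely some coordinate of $Wx_S(t)$ is unbounded above. This does not require growing dynamics, because the Gaussian noise is itself unbounded. In Appendix B.1 we prove the following.

**Theorem 1.** *For any encoder and any live directed graph $G$, almost surely $\hat G_t=G$ for all sufficiently large $t$. In particular, $\lim_{t\to\infty}\mathbb P[\hat G_t\ne G]=0$.*

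Liveness is often easy to check (proof in Appendix B.2).

**Proposition 1.** *For any $b$, $\sigma>0$ and initialization, either of the following conditions implies that $G$ is live.*

*(a) There is an entrywise nonnegative vector $\pi$ such that $\pi^{\mathsf T}W$ is entrywise nonnegative and nonzero.*

*(b) $W\ne0$, and $\liminf_t|x(t)|<\infty$ almost surely.*

*For $W\neq0$, condition (b) holds whenever the laws of the states $x(t)$ form a tight family. They do so if $G$ is acyclic, if $W$ is entrywise nonpositive, or if $\|W\|\max_v|\Gamma(v)|<1$.*

Condition (a) involves neither the graph nor the scale of $W$, and one nonzero nonnegative row is enough for it. For a square matrix with independent standard Gaussian entries, some $\pi\ge0$ makes $\pi^{\mathsf T}W$ strictly positive with probability $1/2$ (Cover, 1966). Condition (b) includes every stationary trajectory with $W\ne0$. When $d=1$, the proposition covers all graphs and all $W\ne0$.

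### 3.2 Limits of Recovery

**Liveness is necessary.** The hypothesis of Theorem 1 gives up no true case of the invertibility theorem (proof in Appendix B.3).

**Theorem 2.** *Fix an encoder for which some graph is not live. Then there are $\varepsilon>0$ and non-isomorphic directed graphs $H,H'$ on the same vertex set with the following property. For every $t$ and every procedure that observes $x(0),\dots,x(t)$, the error probabilities on $H$ and $H'$ sum to at least $\varepsilon$. This holds even if recovery is required only up to isomorphism.*

By Theorems 1 and 2, the following three statements about an encoder are equivalent:

- the invertibility theorem holds;
- every directed graph is live;
- on every directed graph, the decoder (2) is almost surely correct from some time on.

**Generic weights are insufficient.** These statements can fail robustly (proof in Appendix B.4).

**Proposition 2.** *For each $d\ge2$ there is a nonempty open set of matrices $W$ for which the directed two-cycle is not live, whatever $b$, $\sigma$ and the initialization. For $d=2$, this set contains $\begin{pmatrix}-3&2\\2&-3\end{pmatrix}$.*

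**Two remedies that work for all nonzero weights.** In these examples the law of the process still determines the graph. What fails is the third stage of the original argument, estimation from one trajectory. Either of two small changes to the encoder removes the problem (proof in Appendix B.5).

**Proposition 3.** *Let $W\ne0$, and let $b$, $\sigma>0$ and $G$ be arbitrary. The error probability of least squares tends to zero as $t\to\infty$ in each of the following settings.*

*(a) The data are $t$ independent two-step runs of (1), and their losses are added.*

*(b) The data are one run of length $t$ started from $x_u(0)=t\,\xi_u w$. Here $w^{\mathsf T}$ is a nonzero row of $W$, and the $\xi_u$ are independent and uniform on $[0,1]$.*

## 4 Conclusion

Whenever Graph2Seq is invertible, least squares inverts it, and the proof needs only two textbook facts about martingales. Liveness is the exact condition that should replace genericity in the invertibility theorem. One open direction is to describe, directly in terms of $W$, the encoders for which all graphs are live. Another is to find a decoder of the same generality that is also polynomial in $|V|$, or that does not use $W$ and $b$.

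## Appendix A. Background: Two Facts about Martingales

Let $\mathcal F_t$ be the $\sigma$-field generated by $x(0)$ and the noise up to time $t$. We use two standard results (Durrett, 2019, Chapter 4).

*Martingale convergence.* A nonnegative martingale converges almost surely to a finite limit. In particular, it is almost surely bounded.

*Conditional Borel–Cantelli lemma (Lévy).* Let $E_t\in\mathcal F_t$ for $t\ge1$. Up to a null set, infinitely many $E_t$ occur if and only if $\sum_t\mathbb P[E_t\mid\mathcal F_{t-1}]=\infty$.

## Appendix B. Section 3 Proofs

### B.1 Proof of Theorem 1

**Step 1: if $A\ne B$ are subsets of $V$, then almost surely $|m_A(t)-m_B(t)|\ge1$ infinitely often.**

By symmetry, assume there is a vertex $u\in A\setminus B$. Fix a nonzero row $w_j^{\mathsf T}$ of $W$. For $t\ge1$ put

$$Y_t=(Wx_A(t)+b)_j,\qquad a_t=(m_B(t))_j,$$

so that the $j$th coordinate of $m_A(t)-m_B(t)$ is $Y_t^+-a_t$.

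Condition on $\mathcal F_{t-1}$ and on all the noise at time $t$ except $n_u(t)$. Then $a_t$ is a constant, and $Y_t$ is Gaussian with variance $s^2=\sigma^2|w_j|^2>0$. Let $c=\mathbb P[\,|N(0,s^2)|\ge1\,]\in(0,1)$.

- If $a_t\le1$, then $Y_t\ge2$ implies $|Y_t^+-a_t|\ge1$.
- If $a_t>1$, then $|Y_t-a_t|\ge1$ implies $|Y_t^+-a_t|\ge1$. The former event has probability at least $c$, because an interval of given length has the most Gaussian mass when it is centered at the mean.

In both cases the probability of $|Y_t^+-a_t|\ge1$ is at least $c$ times that of $Y_t\ge2$. Averaging over the other noise gives

$$\mathbb P\big[\,|m_A(t)-m_B(t)|\ge1\mid\mathcal F_{t-1}\big]\ \ge\ c\,\mathbb P[\,Y_t\ge2\mid\mathcal F_{t-1}].\tag{3}$$

Since $m_A(t)$ is unbounded, almost surely one of the finitely many nonzero rows has $Y_t\ge2$ infinitely often. By Lévy's lemma, the right side of (3) has infinite sum for that row. Hence so does the left side, and Lévy's lemma gives the claim.

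**Step 2: if $S\ne\Gamma(v)$, then almost surely $L_{v,t}(S)>L_{v,t}(\Gamma(v))$ for all large $t$.**

Put

$$\delta_r=m_S(r)-m_{\Gamma(v)}(r),\qquad D_t=\sum_{r<t}|\delta_r|^2,\qquad M_t=\sum_{r<t}\langle\delta_r,n_v(r+1)\rangle.$$

Given $\mathcal F_r$, the variable $\langle\delta_r,n_v(r+1)\rangle$ has law $N(0,\sigma^2|\delta_r|^2)$. Therefore

$$Z_t=\exp\Big(\frac{M_t}{2\sigma^2}-\frac{D_t}{8\sigma^2}\Big)$$

is a nonnegative martingale with $Z_0=1$, and so it is almost surely bounded. Expanding the squares in (2) gives

$$L_{v,t}(S)-L_{v,t}(\Gamma(v))=D_t-2M_t=\tfrac12D_t-4\sigma^2\log Z_t.\tag{4}$$

By Step 1, $D_t\to\infty$, so (4) tends to $+\infty$ almost surely.

There are finitely many pairs $(v,S)$. Hence almost surely $\hat G_t=G$ for all large $t$. ∎

### B.2 Proof of Proposition 1

Fix a nonempty $S$ and write $n_S(t)=\sum_{u\in S}n_u(t)$. By (1), $x_S(t)\ge n_S(t)$ coordinatewise for $t\ge1$.

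(a) We have $\pi^{\mathsf T}Wx_S(t)\ge\pi^{\mathsf T}Wn_S(t)$. The right sides are i.i.d. nondegenerate Gaussians, so they are almost surely unbounded above. Since $\pi\ge0$, some coordinate of $Wx_S(t)$ is unbounded above.

(b) Fix a nonzero row $w^{\mathsf T}$ and integers $K,M$. On the event $|x(t-1)|\le K$, the variable $w^{\mathsf T}x_S(t)$ is Gaussian given $\mathcal F_{t-1}$, with bounded mean and fixed positive variance. Its conditional probability of exceeding $M$ is therefore at least a positive constant. Almost surely, for some $K$, this event occurs infinitely often. By Lévy's lemma, $w^{\mathsf T}x_S(t)$ then exceeds every $M$.

Tightness implies (b), because $\mathbb P[|x(t)|\to\infty]\le\sup_t\mathbb P[|x(t)|>K]$ for every $K$. It remains to check tightness in the three listed cases.

- If $G$ is acyclic and $t\ge|V|$, then $x(t)$ is a fixed function of the noise in the last $|V|$ steps. Its law does not depend on $t$.
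- If $W\le0$ entrywise, then $0\le m_{\Gamma(v)}(t)\le\mathrm{relu}(Wn_{\Gamma(v)}(t)+b)$ for $t\ge1$. The law of the upper bound does not depend on $t$.
- If $\rho=\|W\|\max_v|\Gamma(v)|<1$, then $U_t=\max_v|x_v(t)|$ satisfies $U_{t+1}\le\rho U_t+|b|+\max_v|n_v(t+1)|$. So $U_t$ is at most $U_0$ plus a nonnegative variable whose mean is bounded in $t$. ∎

### B.3 Proof of Theorem 2

**The two graphs.** Suppose $G$ is not live. Then there are a nonempty set $S$ and a constant $K$ such that, with positive probability, all coordinates of $Wx_S(t)$ are at most $K$ for all $t\ge1$.

Take three disjoint copies of $G$, containing copies $S_1,S_2,S_3$ of $S$. Add a vertex $z$ with no outgoing edges. In $H$ its in-neighborhood is $A=S_1\cup S_2$, and in $H'$ it is $A'=S_1\cup S_2\cup S_3$. The two graphs have different numbers of edges.

We work under the law $\mathbb P_H$. Let $\mathcal B$ be the event that the bound $K$ holds for all three sets $S_i$ at all times $t\ge1$. For any initialization, $x(1)$ has an everywhere positive density. By the Markov property, whether an event determined by $(x(t))_{t\ge1}$ has positive probability therefore does not depend on the initialization. Under the zero initialization the three copies are independent. Hence $\mathbb P_H[\mathcal B]>0$.

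**On $\mathcal B$, the two predictions eventually agree.** Fix a nonzero row $w^{\mathsf T}$ and let $Y^i_t=w^{\mathsf T}x_{S_i}(t)$. Given $\mathcal F_{t-1}$, these are independent Gaussians with means $\mu^i_t$ and common variance $s^2=\sigma^2|S|\,|w|^2$. Put $\nu_t=\max(\mu^1_t,\mu^2_t)$, and let $Q$ be the standard Gaussian upper tail function.

On $\mathcal B$, neither $Y^1_t$ nor $Y^2_t$ ever exceeds $K$. By Lévy's lemma, almost surely on $\mathcal B$,

$$\sum_tQ\Big(\frac{K-\nu_t}{s}\Big)<\infty,$$

and in particular $\nu_t\to-\infty$. So for each integer $M$ and all large $t$,

$$\mathbb P[Y^1_t+Y^2_t>-M\mid\mathcal F_{t-1}]\le Q\Big(\frac{-M-2\nu_t}{\sqrt2\,s}\Big)\le Q\Big(\frac{K-\nu_t}{s}\Big).$$

By Lévy's lemma again, $Y^1_t+Y^2_t\to-\infty$ almost surely on $\mathcal B$. Since $Y^3_t\le K$, also $Y^1_t+Y^2_t+Y^3_t\to-\infty$. Thus $m_A(t)$ and $m_{A'}(t)$ both eventually vanish in this coordinate. In a coordinate where $W$ has a zero row, they always agree. Hence $m_A(t)=m_{A'}(t)$ for all large $t$, almost surely on $\mathcal B$.

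**No procedure separates the graphs.** We finish with Le Cam's standard two-point bound. Let $\varphi$ be the $N(0,\sigma^2I)$ density. The likelihood ratio of $H'$ to $H$, for the data up to time $t$, is

$$\Lambda_t=\prod_{r<t}\frac{\varphi(x_z(r+1)-m_{A'}(r))}{\varphi(x_z(r+1)-m_A(r))}.$$

It is positive, and on $\mathcal B$ it is almost surely eventually constant. So $\varepsilon=\mathbb E_H[\min(1,\inf_t\Lambda_t)]$ is positive. For any procedure, possibly randomized, let $\psi\in[0,1]$ be the probability, given the data, that its output has as many edges as $H$. Its two error probabilities sum to at least

$$\mathbb E_H[1-\psi]+\mathbb E_{H'}[\psi]=\mathbb E_H[1-\psi+\psi\Lambda_t]\ge\mathbb E_H[\min(1,\Lambda_t)]\ge\varepsilon.\qquad∎$$

### B.4 Proof of Proposition 2

Consider the nonempty open set of matrices satisfying

$$W_{12},W_{21}>0,\qquad\lambda:=\sqrt{W_{12}W_{21}}>1,\qquad W_{11},W_{22}<-\lambda,\qquad W_{j1},W_{j2}<0\ \ (j\ge3).$$

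Let $p=\sqrt{W_{12}}\,e_1$ and $q=\sqrt{W_{21}}\,e_2$, where $e_1,e_2$ are standard basis vectors. Direct computation shows that:

- $Wq$ has first coordinate $\lambda|p|$, and its other coordinates are negative;
- $Wp$ has second coordinate $\lambda|q|$, and its other coordinates are negative;
- all coordinates of $W(p+q)$ are negative.

Let $u,v$ be the vertices of the two-cycle, and let $R$ be a large constant. Consider the event

$$|x_u(1)-R\lambda p|\le1,\qquad|x_v(1)-R\lambda q|\le1,\qquad|n_u(t)|,|n_v(t)|\le t\ \text{ for all }t\ge2.$$

It has positive probability, because $x(1)$ has a positive density, the later noise is independent of $x(1)$, and $\sum_t\mathbb P[|n_u(t)|>t]<\infty$.

Put $C=(\|W\|+|b|)/\min(|p|,|q|)$. We claim that on this event, for each $t\ge1$, there are scalars $\alpha_t,\beta_t$ with

$$|x_u(t)-\alpha_t\lambda^tp|\le t,\qquad|x_v(t)-\beta_t\lambda^tq|\le t,\qquad|\alpha_t-R|,\,|\beta_t-R|\le C\sum_{r<t}r\lambda^{-r}.\tag{5}$$

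For $t=1$, take $\alpha_1=\beta_1=R$. Suppose (5) holds at time $t$. Since $\sum_r r\lambda^{-r}<\infty$,

$$\lambda^{-t}(Wx_v(t)+b)=R\,Wq+O(1),$$

where the implied constant depends only on $W$ and $b$. So if $R$ is large, independently of $t$, only the first coordinate of $Wx_v(t)+b$ is positive. That coordinate differs from $\beta_t\lambda^{t+1}|p|$ by at most $(\|W\|+|b|)t$. Therefore

$$x_u(t+1)=\alpha_{t+1}\lambda^{t+1}p+n_u(t+1)\quad\text{with}\quad|\alpha_{t+1}-\beta_t|\le Ct\lambda^{-t}.$$

The symmetric argument handles $x_v(t+1)$ and completes the induction.

By (5), $\lambda^{-t}W(x_u(t)+x_v(t))=R\,W(p+q)+O(1)$. For large $R$, all its coordinates are negative for all $t\ge1$. Thus $m_{\{u,v\}}(t)$ is bounded with positive probability. ∎

### B.5 Proof of Proposition 3

Fix $v$ and $S\ne\Gamma(v)$, and use the notation of Appendix B.1.

(a) Inequality (3) does not use liveness, and its right side is positive. So the event $|\delta_1|\ge1$ has the same positive probability in each run. By independence, it almost surely occurs in infinitely many runs. List the transitions of all the runs consecutively. The sum of the $|\delta|^2$ diverges, and the noise in each transition is independent of its starting state and of all earlier data. Step 2 therefore applies unchanged.

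(b) Let $w^{\mathsf T}$ be row $j$ of $W$, and write $\xi_S=\sum_{u\in S}\xi_u\ge0$. Use the same variables $\xi_u$ for all lengths $t$. As $t\to\infty$,

$$(\delta_0)_j/t\to|w|^2(\xi_S-\xi_{\Gamma(v)}),$$

and this limit is almost surely nonzero. By (4), the inequality $L_{v,t}(S)\le L_{v,t}(\Gamma(v))$ forces $Z_t\ge e^{D_t/(8\sigma^2)}\ge e^{|\delta_0|^2/(8\sigma^2)}$. Since $\mathbb E[Z_t\mid\mathcal F_0]=1$, Markov's inequality bounds its probability by $\mathbb E\,e^{-|\delta_0|^2/(8\sigma^2)}$. This tends to zero by dominated convergence. A union bound over $(v,S)$ completes the proof. ∎
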